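# Order-Optimal Rates and a Sharp Delay Margin for Constant-Step Gradient Descent-Ascent Dynamics under Two-Sided PŁ Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study continuous-time gradient descent-ascent with delayed gradients, for $L$-smooth objectives satisfying the two-sided Polyak-Łojasiewicz conditions with condition number $\kappa$. For a constant delay $\tau$, Do and Doan proved exponential convergence with an exponent of order $1/(\kappa^8\tau)$. We raise the exponent to $1/(28\kappa^3\tau)$, while allowing four different time-varying delays bounded by $\tau$. For condition numbers at least 5, we determine, up to an absolute factor, the best worst-case exponent that constant step sizes can attain, as a function of the four delay bounds. For a common constant delay, we show that an ascent step size $\beta$ admits a descent step size guaranteeing global convergence if and only if $\beta L\tau<\pi/2$. Finally, we prove that a smoothed variant with one undelayed auxiliary state attains an exponent of order $1/(\kappa^2\tau)$.**

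***Index Terms*—Gradient descent-ascent, time-delay systems, Polyak-Łojasiewicz conditions, lower bounds.**

## I. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^n} f(x,y),\tag{1}$$

where $f$ is $L$-smooth and satisfies the two-sided Polyak-Łojasiewicz (PŁ) conditions with condition numbers $\kappa_x,\kappa_y$. No convexity or concavity is assumed. When gradient descent-ascent is run over a network, each variable moves along a gradient evaluated at outdated values. These values need not have the same age, since a player may learn its opponent's state much later than its own.

Do and Doan [1] analyzed the continuous-time dynamics with one constant delay $\tau$ and $\kappa_x=\kappa_y=\kappa$. Their Theorem III.3 states that a Lyapunov function decays like $e^{-\sigma t}$ with $\sigma=2^{-14}/(\kappa^8\tau)$. We ask how large this exponent can be, which delays limit it, and how much delay the dynamics tolerate.

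**Main contributions.** Let $\tau_{11},\tau_{22}$ bound the delays with which the players see their own variables. Let $\tau_{12},\tau_{21}$ bound the delays with which they see each other, and let $\tau$ be the largest bound. Define

$$T=\kappa_x\tau_{11}+\kappa_y\tau_{22}+\kappa_x\kappa_y\big(\tau_{12}+\tau_{21}+\min\{\kappa_x\tau_{11},\kappa_y\tau_{22}\}\big).\tag{2}$$

1. Explicit constant step sizes give an exponent of at least $1/(7T)$ for all time-varying delays within these bounds (Theorems III.4 and IV.3). In the setting of [1], they give at least $1/(28\kappa^3\tau)$.
2. If $\kappa_x,\kappa_y\ge5$, no constant step sizes improve on $1/T$ by more than an absolute factor, in the worst case over objectives and initial histories (Theorem IV.3).
3. For a common constant delay, every ascent step size $\beta<\pi/(2L\tau)$ gives global exponential convergence once the descent step size is below an explicit bound. The constant $\pi/2$ is sharp (Theorem III.5). By comparison, [1] takes $\beta=2^{-10}/(\kappa^5L\tau)$.
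4. Adding an undelayed smoothing state gives the exponent $1/(8000\kappa_x\kappa_y\tau)$ (Theorem III.6). In the setting of [1] with large $\kappa$, item 2 shows that the original dynamics cannot reach this exponent.

### A. Related works

**Min-max optimization.** Without delays, two-time-scale descent-ascent solves (1) in $O(\kappa_x\kappa_y^2\log(1/\epsilon))$ iterations [2], [4], and a continuous-time analysis appears in [3]. A Catalyst scheme reduces the factor $\kappa_x\kappa_y^2$ to $\kappa_x\kappa_y$ at the price of another logarithm [4]. Bounds adapted to weak coupling are given in [5]. Smoothed descent-ascent and its potential function, both of which we borrow, were introduced in [6] and extended to the one-sided PŁ setting in [7].

On the negative side, Mourrat [8] constructed a two-sided PŁ function on which the undelayed flow with equal step sizes cycles. Ha [9] proved that undelayed descent-ascent needs a step-size ratio of order $\kappa^2$ under a one-sided PŁ condition. One step of our lower bound is an obstruction of this kind, which here must hold for two-sided PŁ functions under four unequal delays.

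**Optimization under delays.** The closest work is [1]. Its treatment of the delay term, which we also use, adapts a sequence lemma of [10]. Delayed methods for convex-concave problems are analyzed in [11], and for bilinear games in [12]. The threshold $\pi/2$ is classical for the scalar linear delay equation [13]; we show that it remains valid globally for the nonlinear problem (1). Our proof uses Wirtinger's inequality, an established tool for delay systems [14] and for bounding periods of Lipschitz flows (the problem studied in [15]).

## II. Two-Time-Scale Gradient Descent-Ascent Dynamics

For step sizes $\alpha,\beta>0$ and $t\ge0$, consider

$$\begin{aligned}\dot x(t)&=-\alpha u(t),& u(t)&=\nabla_xf\big(x(t-\delta_{11}(t)),\,y(t-\delta_{12}(t))\big),\\ \dot y(t)&=\beta w(t),& w(t)&=\nabla_yf\big(x(t-\delta_{21}(t)),\,y(t-\delta_{22}(t))\big).\end{aligned}\tag{3}$$

Each delay $\delta_{ij}$ is measurable with values in $[0,\tau_{ij}]$. We write $\tau=\max_{i,j}\tau_{ij}>0$ and $\tau_c=\tau_{12}+\tau_{21}$. The model of [1] is the case $\delta_{ij}\equiv\tau$.

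The initial history is any Lipschitz function on $[-\tau,0]$. Under Assumption II.1 below, Picard iteration gives a unique global solution, which is locally Lipschitz. Differential relations are understood almost everywhere.

**Main ideas of technical analysis.** Let $\Phi(x)=\max_yf(x,y)$ and $\Phi^\star=\inf_x\Phi(x)$. Following [1]–[3], we combine the two gaps

$$V_1=\Phi(x)-\Phi^\star,\qquad V_2=\Phi(x)-f(x,y),\qquad V=V_1+V_2.$$

The function used in [1] is $V_1+V_2/2$, which is within a factor of two of $V$. We write $V(t)$ for $V(x(t),y(t))$.

To obtain the optimal order, we charge each delay error to the dissipation $\|\dot x\|^2/(4\alpha)+\|\dot y\|^2/(2\beta)$, which keeps the two time scales separate. To reach the threshold $\pi/2$, we instead bound the correlation between the current and delayed gradients by comparison with a harmonic oscillator. The lower bounds come from explicit solutions of (3).

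**Assumption II.1.** *The function $f$ is differentiable, and both $G=\nabla_xf$ and $G=\nabla_yf$ satisfy*
$$\|G(x,y)-G(x',y')\|\le L\|x-x'\|+L\|y-y'\|\quad\text{for all }x,x',y,y'.$$

**Assumption II.2.** *The values $\max_yf(x,y)$ and $\min_xf(x,y)$ are attained for every $x$ and every $y$, respectively.*

**Definition 1.** *The function $f$ satisfies the two-sided PŁ conditions with constants $\mu_x,\mu_y\in(0,L]$ if, at every $(x,y)$,*
$$2\mu_x\big[f(x,y)-\min_{x'}f(x',y)\big]\le\|\nabla_xf(x,y)\|^2,\qquad 2\mu_yV_2(x,y)\le\|\nabla_yf(x,y)\|^2.\tag{4}$$

Set $\kappa_x=L/\mu_x$ and $\kappa_y=L/\mu_y$. Let $\mathcal F$ be the class of functions, in all dimensions, satisfying both assumptions and (4). By (4), every stationary point of $f\in\mathcal F$ is a global saddle point.

We use two published facts about $f\in\mathcal F$:

- With $\mathcal Y^\star(x)=\arg\max_yf(x,y)$, we have $V_2(x,y)\ge\frac{\mu_y}2\operatorname{dist}(y,\mathcal Y^\star(x))^2$ [16].
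- The function $\Phi$ has a Lipschitz gradient, and $\nabla\Phi(x)=\nabla_xf(x,y^\star)$ for every $y^\star\in\mathcal Y^\star(x)$ [17, Lemma A.5].

Their consequences below are standard; see [2].

**Lemma II.1.** *For $f\in\mathcal F$,*
$$2\mu_xV_1\le\|\nabla\Phi\|^2,\qquad\|\nabla\Phi-\nabla_xf\|\le\kappa_y\|\nabla_yf\|.\tag{5}$$
*Moreover, each of $V$ and $\|\nabla f\|^2$ is bounded by a constant multiple of the other.*

*Proof.* For every $y$ we have $\min_{x'}f(x',y)\le\Phi^\star$. Thus $\Phi^\star$ is finite, and (4) at $(x,y^\star)$ gives the first inequality. Taking $y^\star$ nearest to $y$ gives
$$\|\nabla\Phi-\nabla_xf\|^2\le L^2\|y-y^\star\|^2\le 2L^2V_2/\mu_y\le\kappa_y^2\|\nabla_yf\|^2.$$
Now (4) and (5) bound $V$ by a multiple of $\|\nabla f\|^2$. Conversely, a nonnegative function $F$ with $M$-Lipschitz gradient satisfies $\|\nabla F\|^2\le2MF$. Apply this to $V_1$ and $V_2(x,\cdot)$, and use (5). □

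## III. Main results

Along a solution, write
$$p(t)=\nabla\Phi(x(t)),\qquad q(t)=\nabla_xf(x(t),y(t)),\qquad v(t)=\nabla_yf(x(t),y(t)).$$
Thus $u$ and $w$ are the delayed versions of $q$ and $v$. We also write $\mathcal M[F](t)=\frac1\tau\int_{t-\tau}^tF(s)\,ds$.

The first lemma bounds $\dot V$ while keeping the term $\langle v,w\rangle$ intact.

**Lemma III.1.** *For $f\in\mathcal F$, solutions of (3) satisfy*
$$\dot V\le-\alpha\mu_xV-\frac\alpha4\|u\|^2+\alpha\|u-q\|^2+\frac52\alpha\kappa_y^2\|v\|^2-\beta\langle v,w\rangle.\tag{6}$$

*Proof.* Since $V=2\Phi-f-\Phi^\star$,
$$\dot V=-\alpha\langle p,u\rangle-\alpha\langle p-q,u\rangle-\beta\langle v,w\rangle.$$
The first two inner products satisfy
$$\begin{aligned}-\langle p,u\rangle&=\tfrac12\|p-u\|^2-\tfrac12\|p\|^2-\tfrac12\|u\|^2\\&\le\|p-q\|^2+\|u-q\|^2-\tfrac12\|p\|^2-\tfrac12\|u\|^2,\\-\langle p-q,u\rangle&\le\|p-q\|^2+\tfrac14\|u\|^2.\end{aligned}$$
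By (5), $\|p-q\|\le\kappa_y\|v\|$. By (4), (5) and $\mu_x/\mu_y\le\kappa_y^2$, we have $\mu_xV\le\frac12\|p\|^2+\frac12\kappa_y^2\|v\|^2$. These bounds give (6). □

The next lemma extends [1, Lemma III.2] to general kernels and histories.

**Lemma III.2.** *Let $E\ge0$ be locally Lipschitz on $[t_0,\infty)$, and let $W\ge0$ be measurable and locally bounded on $[t_0-\tau,\infty)$. Suppose that for $t\ge t_0$,*
$$\dot E(t)\le-\sigma E(t)-W(t)+\int_0^\tau k(s)W(t-s)\,ds,$$
*where $\sigma>0$, $k\ge0$ and $\rho:=e^{\sigma\tau}\int_0^\tau k<1$. Then*
$$E(t)\le\Big(E(t_0)+\int_{t_0-\tau}^{t_0}W\Big)e^{-\sigma(t-t_0)},\qquad\int_{t_0}^\infty\sqrt W<\infty.$$

*Proof.* Take $t_0=0$, multiply by $e^{\sigma t}$, and integrate. By Fubini's theorem, the last term contributes at most $\rho\int_{-\tau}^te^{\sigma s}W(s)\,ds$. Hence
$$e^{\sigma t}E(t)+(1-\rho)\int_0^te^{\sigma s}W(s)\,ds\le E(0)+\int_{-\tau}^0W.$$
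This proves the first claim. The second follows by the Cauchy-Schwarz inequality. □

In each application, $W$ dominates a positive multiple of $\|\dot x\|^2+\|\dot y\|^2$, so the trajectory has finite length. Once $V(t)\to0$ is known, Lemma II.1 shows that its limit is a saddle point. We will not repeat this step.

We also need the classical least-action inequality for a harmonic oscillator.

**Lemma III.3.** *Let $v:[0,\tau]\to\mathbb R^n$ be Lipschitz and $b=\lambda\tau\in(0,\pi)$. Then*
$$\langle v(0),v(\tau)\rangle\ge\frac{\cos b}2\big(\|v(0)\|^2+\|v(\tau)\|^2\big)-\frac{\sin b}{2\lambda}\int_0^\tau\big(\|\dot v\|^2-\lambda^2\|v\|^2\big).$$

*Proof.* Call the integral $Q(v)$, and let
$$h(s)=\frac{v(0)\sin(b-\lambda s)+v(\tau)\sin(\lambda s)}{\sin b}.$$
Then $\ddot h=-\lambda^2h$, and $v-h$ vanishes at both endpoints. Integration by parts gives $Q(v)=Q(h)+Q(v-h)$. Since $\lambda<\pi/\tau$, Wirtinger's inequality gives $Q(v-h)\ge0$. Therefore
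$$Q(v)\ge Q(h)=\langle h,\dot h\rangle\Big|_0^\tau=\frac{\lambda}{\sin b}\Big[\cos b\,\big(\|v(0)\|^2+\|v(\tau)\|^2\big)-2\langle v(0),v(\tau)\rangle\Big].\quad\square$$

We can now state the improvement of [1, Theorem III.3].

**Theorem III.4.** *Let $f\in\mathcal F$, and suppose that*
$$\beta\ge5\kappa_y^2\alpha,\qquad\theta:=L\big(2\alpha\tau_{11}+\sqrt{2\alpha\beta}\,\tau_c+\beta\tau_{22}\big)\le\tfrac45.\tag{7}$$
*Then every solution of (3) converges to a saddle point, and*
$$V(t)\le\Big(V(0)+\int_{-\tau}^0W\Big)e^{-\alpha\mu_xt},\qquad W=\frac{\|\dot x\|^2}{4\alpha}+\frac{\|\dot y\|^2}{2\beta}.$$
*In particular, (7) holds for*
$$\alpha=\frac1{7L(\tau_{11}+\kappa_y\tau_c+\kappa_y^2\tau_{22})},\qquad\beta=5\kappa_y^2\alpha.\tag{8}$$

**Remark III.1.** *If $\kappa_x=\kappa_y=\kappa$, all $\tau_{ij}=\tau$, and the history is constant, then (8) gives*
$$V(t)\le V(0)\exp\Big(-\frac t{7\kappa(\kappa+1)^2\tau}\Big)\le V(0)\exp\Big(-\frac t{28\kappa^3\tau}\Big).$$

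*Proof.* Insert $-2\langle v,w\rangle=\|w-v\|^2-\|v\|^2-\|w\|^2$ into (6). Since $\beta\ge5\kappa_y^2\alpha$,
$$\dot V\le-\alpha\mu_xV-W+\alpha\|u-q\|^2+\tfrac\beta2\|w-v\|^2.\tag{9}$$
Assumption II.1 gives
$$\|u-q\|\le L\int_{t-\tau_{11}}^t\|\dot x\|+L\int_{t-\tau_{12}}^t\|\dot y\|,\qquad\|w-v\|\le L\int_{t-\tau_{21}}^t\|\dot x\|+L\int_{t-\tau_{22}}^t\|\dot y\|.\tag{10}$$
Define
$$k_0=L\Big(2\alpha\mathbf 1_{[0,\tau_{11}]}+\sqrt{2\alpha\beta}\,\big(\mathbf 1_{[0,\tau_{12}]}+\mathbf 1_{[0,\tau_{21}]}\big)+\beta\mathbf 1_{[0,\tau_{22}]}\Big),$$
whose integral is $\theta$. Using $\|\dot x\|\le2\sqrt{\alpha W}$ and $\|\dot y\|\le\sqrt{2\beta W}$ in (10), we get
$$\sqrt\alpha\,\|u-q\|+\sqrt{\beta/2}\,\|w-v\|\le\int_0^\tau k_0(s)\sqrt{W(t-s)}\,ds.$$
By Cauchy-Schwarz, the last two terms of (9) sum to at most $\theta\int_0^\tau k_0(s)W(t-s)\,ds$.

Apply Lemma III.2 with $k=\theta k_0$ and $\sigma=\alpha\mu_x$. Both $\beta$ and $\sqrt{2\alpha\beta}$ exceed $2\alpha$, so $\sigma\tau\le\alpha L\tau\le\theta/2$. Thus $\rho\le0.64\,e^{0.4}<1$, as required. Finally, (8) gives $\theta\le5/7$. □

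For a common constant delay, the admissible range of $\beta$ can be found exactly.

**Theorem III.5.** *Let $\delta_{ij}\equiv\tau$ for all $i,j$, and set $b=\beta L\tau$.*

*(a) Suppose that $b<\pi/2$ and $(5\kappa_y^2+30)\alpha\le\beta\cos b$. Then for every $f\in\mathcal F$, every solution of (3) converges to a saddle point, and $V(t)=O(e^{-\alpha\mu_xt})$.*

*(b) If $b\ge\pi/2$, then for every $\alpha>0$ there are $f\in\mathcal F$ and a solution with $V(t)\not\to0$.*

*Proof.* (a) Let $\varepsilon=\alpha/\beta\le1/35$, $\sigma=\alpha\mu_x$ and $S=\|v\|^2+\|w\|^2$. Note that $b^2<5/2$. For $t\ge0$ we have $u(t)=q(t-\tau)$, $w(t)=v(t-\tau)$, and
$$\max\{\|\dot q\|,\|\dot v\|\}\le\beta L(\varepsilon\|u\|+\|w\|).\tag{11}$$
For $t\ge\tau$, define
$$J(t)=\frac{L\beta^2\sin b}2\int_{t-\tau}^t\int_{s-\tau}^s\|v(s')\|^2\,ds'\,ds.$$
Its derivative is $\dot J=\frac12L\beta^2\sin b\int_{t-\tau}^t(\|v\|^2-\|w\|^2)$.

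Apply Lemma III.3 on $[t-\tau,t]$ with $\lambda=\beta L$, and bound $\|\dot v\|$ by (11). The resulting integral of $\|w\|^2-\|v\|^2$ cancels against $\dot J$, leaving
$$\begin{aligned}\dot J-\beta\langle v,w\rangle&\le-\frac{\beta\cos b}2S+\alpha\mathcal M\Big[\frac{\varepsilon b}2\|u\|^2+b\|u\|\|w\|\Big]\\&\le-\frac{\beta\cos b}2S+\alpha\mathcal M\Big[\big(\varepsilon+\tfrac18\big)\|u\|^2+5S\Big].\end{aligned}$$
The second line uses $b\|u\|\|w\|\le\frac18\|u\|^2+2b^2\|w\|^2$. From (11) and the definition of $J$, we also have
$$\|u-q\|^2\le5\mathcal M\big[\varepsilon^2\|u\|^2+S\big],\qquad\sigma J\le\frac{\alpha b^2}2\mathcal M[S]\le\frac{5\alpha}4\mathcal M[S].$$

Set $W=\alpha(\frac14\|u\|^2+15S)$, and observe that
$$\tfrac12\beta\cos b-\tfrac52\alpha\kappa_y^2\ge15\alpha,\qquad\tfrac18+\varepsilon+5\varepsilon^2\le\tfrac34\cdot\tfrac14,\qquad5+5+\tfrac54=\tfrac34\cdot15.$$
Combining these estimates with (6) gives
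$$\frac d{dt}(V+J)\le-\sigma(V+J)-W+\tfrac34\mathcal M[W].$$
Since $\sigma\tau\le\varepsilon b<1/20$, Lemma III.2 applies with $t_0=\tau$.

(b) Take $f=\frac L2(|x|^2-|y|^2)$ with $x,y\in\mathbb C\cong\mathbb R^2$. Then $\dot y(t)=-\beta Ly(t-\tau)$, the classical equation of [13]. By continuity, some $\phi\in[\pi/2,\pi)$ satisfies $(\phi/\sin\phi)e^{-\phi\cot\phi}=b$. The number $\zeta=-\phi\cot\phi+i\phi$ has $\zeta e^\zeta=-b$ and $\operatorname{Re}\zeta\ge0$. Hence $(x,y)=(0,e^{\zeta t/\tau})$ is a solution that does not decay. □

Our last upper bound concerns a delayed, continuous-time form of the smoothed method of [6], [7]:

$$\dot x=-\alpha\big(u+2L(x-z)\big),\qquad\dot y=\frac\alpha2w,\qquad\dot z=2\gamma L(x-z).\tag{12}$$

The gradients $u,w$ are delayed as in (3). The term $x-z$ requires no gradient evaluation and is taken at the current time. The value $z(0)$ is arbitrary.

**Theorem III.6.** *Let $f\in\mathcal F$, $\alpha=1/(50L\tau)$ and $\gamma=\alpha/(32\kappa_y)$. Along every solution of (12), $(x,y)$ converges to a saddle point, and*
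$$V(t)=O(e^{-\sigma t}),\qquad\sigma=\frac{\gamma\mu_x}5=\frac1{8000\,\kappa_x\kappa_y\tau}.$$

**Remark III.2.** *The time needed for accuracy $\epsilon$ is $O(\kappa_x\kappa_y\tau\log(1/\epsilon))$ as $\epsilon\to0$. Running the Catalyst scheme of [4] and waiting a time $\tau$ for each gradient gives this bound with an additional logarithm. We do not claim that (12) is optimal among all methods.*

*Proof.* Let $K(x,y,z)=f(x,y)+L\|x-z\|^2$. Both $K$ and $\max_yK$ are $L$-strongly convex in $x$. Define
$$\psi(y,z)=\min_xK(x,y,z),\qquad P(z)=\min_x\big\{\Phi(x)+L\|x-z\|^2\big\},$$
with minimizers $\hat x$ and $\bar x$. By strong convexity, these minimizers are Lipschitz in the parameters, so $\psi$ and $P$ have Lipschitz gradients by the envelope theorem. As in [6], [7], we use the potential
$$E=(K-\psi)+(P-\psi)+(P-\Phi^\star),$$
whose three terms are nonnegative. Write
$$r=2L(z-x),\qquad\hat r=\nabla_z\psi=2L(z-\hat x),\qquad\bar r=\nabla P=2L(z-\bar x),$$
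$$g=\nabla_xK=q-r,\qquad\hat v=\nabla_y\psi=\nabla_yf(\hat x,y),\qquad S=\|g\|^2+\|\hat v\|^2.$$

We first bound $E$. Strong convexity gives $K-\psi\le\|g\|^2/(2L)$ and $L\|x-\hat x\|\le\|g\|$. Together with (4), it also gives
$$P+\frac L2\|\hat x-\bar x\|^2\le\Phi(\hat x)+L\|\hat x-z\|^2\le\psi+\frac{\|\hat v\|^2}{2\mu_y}.$$
Since $P\ge\psi$, we obtain $P-\psi\le\|\hat v\|^2/(2\mu_y)$ and
$$\|v-\hat v\|\le\|g\|,\qquad\|r-\hat r\|\le2\|g\|,\qquad\|\hat r-\bar r\|^2\le4\kappa_y\|\hat v\|^2.\tag{13}$$
Next, $\nabla\Phi(\bar x)=\bar r$, so (5) gives
$$P-\Phi^\star=V_1(\bar x)+\frac{\|\bar r\|^2}{4L}\le\frac{3\|\bar r\|^2}{4\mu_x}.$$
By (13), $\|\bar r\|^2\le3\|r\|^2+12\kappa_yS$. Adding the three bounds yields $\mu_xE\le10\kappa_yS+\frac94\|r\|^2$, and hence
$$\sigma E\le\frac\alpha8S+\frac\gamma2\|r\|^2.\tag{14}$$

We now bound $\dot E$. Let $N=\|\dot x\|+\|\dot y\|$ and $D=L\int_{t-\tau}^tN$. By (10), both $\|u-q\|$ and $\|w-v\|$ are at most $D$. We have
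$$\nabla E=\big(g,\ v-2\hat v,\ r-2(\hat r-\bar r)\big).\tag{15}$$
Using (13) and $\langle v-2\hat v,v\rangle=\|v-\hat v\|^2-\|\hat v\|^2$, we find
$$\begin{aligned}\langle g,\dot x\rangle&\le-\alpha\|g\|^2+\alpha\|g\|D,\\\langle v-2\hat v,\dot y\rangle&\le\tfrac\alpha2\big(\|g\|^2-\|\hat v\|^2\big)+\tfrac\alpha2\big(\|g\|+\|\hat v\|\big)D,\\\langle r-2(\hat r-\bar r),\dot z\rangle&\le-\tfrac\gamma2\|r\|^2+2\gamma\|\hat r-\bar r\|^2\le-\tfrac\gamma2\|r\|^2+\tfrac\alpha4\|\hat v\|^2.\end{aligned}$$
Sum these inequalities, then use $2\sqrt S\,D\le S/16+16D^2$ and (14):
$$\dot E\le-\frac\alpha4S-\frac\gamma2\|r\|^2+2\alpha\sqrt S\,D\le-\sigma E-\frac\alpha{16}(S+D^2)+17\alpha D^2.$$

By (12) and (13), $N\le2\alpha(\sqrt S+D)$ for $t\ge0$. Thus $W:=N^2/(128\alpha)$ satisfies $W\le\frac\alpha{16}(S+D^2)$. By Cauchy-Schwarz,
$$17\alpha D^2\le17\cdot128\,(\alpha L\tau)^2\mathcal M[W]\le0.88\,\mathcal M[W].$$
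Since $\sigma\tau\le1/8000$, Lemma III.2 gives $E(t)=O(e^{-\sigma t})$.

Finally, $E$ is nonnegative with a Lipschitz gradient, so $\|\nabla E\|^2=O(E)$. By (15) and (13), the vectors $g$, $\hat v$ and $r$ are, in turn, $O(\sqrt E)$. The same then holds for $q=g+r$ and $v$. Lemma II.1 gives $V=O(E)$. □

## IV. Worst-Case Examples

This section uses exact solutions of (3) to show that the order obtained from Theorem III.4 is the best possible.

Fix $L,\mu_x,\mu_y$ and the four delay bounds. Let $R(\alpha,\beta)$ be the supremum of all $\sigma\ge0$ such that $V(t)=O(e^{-\sigma t})$ along (3) for every $f\in\mathcal F$, all admissible delays, and every history. Set $R=0$ if there is no such $\sigma$.

Replacing $f$ by $(y,x)\mapsto-f(x,y)$ exchanges the players, together with their step sizes, PŁ constants and delays. It preserves $\|\nabla f\|$, so it preserves $R$ by Lemma II.1.

All examples below have $x,y\in\mathbb C\cong\mathbb R^2$ and constant delays $\delta_{ij}\equiv\tau_{ij}$. We write $a_1=\alpha\mu_x$ and $a_2=\beta\mu_y$. Quadratic objectives give three restrictions.

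**Lemma IV.1.** *If $\kappa_x,\kappa_y\ge5$ and $R(\alpha,\beta)>0$, then*

*(a) $\alpha L\tau_{11}<\pi/2$ and $\beta L\tau_{22}<\pi/2$;*

*(b) $R(\alpha,\beta)\le2e\min\{a_1,a_2\}$;*

*(c) $\alpha\beta L^2\tau_c\le5(a_1+a_2)$.*

*Proof.* For (a), apply the decoupled example of Theorem III.5(b) to each player. For the other parts, use
$$f=\frac{\mu_x}2|x|^2+\ell\operatorname{Re}(\bar xy)-\frac{\mu_y}2|y|^2,$$
where a bar now denotes complex conjugation. This function belongs to $\mathcal F$ for $0\le\ell\le L$, and its only stationary point is the origin.

(b) Take $\ell=0$. By (a), $a_j\tau_{jj}<\pi/10<1/e$. Hence $s=a_je^{s\tau_{jj}}$ has a root $s\in(0,ea_j]$. There is a solution in which player $j$ equals $e^{-st}$ and the other player is zero. Along it, $V$ is a positive multiple of $e^{-2st}$.

(c) Assume $\tau_c>0$. For $\omega>0$, let $A_j=i\omega+a_je^{-i\omega\tau_{jj}}$. A nonzero periodic solution $(x_0,y_0)e^{i\omega t}$ exists whenever
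$$A_1A_2e^{i\omega\tau_c}=-\alpha\beta\ell^2.\tag{16}$$
Since $a_j\tau_{jj}<1$, we have $\operatorname{Im}A_j>0$. Thus $\phi_j=\arg A_j\in(0,\pi)$ is continuous in $\omega$ and tends to zero as $\omega\downarrow0$. Consequently, some $\omega\in(0,\pi/\tau_c)$ satisfies
$$\phi_1+\phi_2+\omega\tau_c=\pi.$$
At this frequency we must have $\alpha\beta L^2<|A_1A_2|$. Otherwise (16) would hold for some $\ell\le L$, contradicting $R>0$.

Because $|A_j-i\omega|=a_j$, we have $\pi/2-\phi_j\le\pi a_j/(2\omega)$. This is trivial if $a_j\ge\omega$, and otherwise follows from $\arcsin s\le\pi s/2$. Therefore $\omega^2\tau_c\le\frac\pi2(a_1+a_2)$, and
$$\alpha\beta L^2<(\omega+a_1)(\omega+a_2)\le a_1a_2+\frac{3\pi(a_1+a_2)}{2\tau_c}.$$
Since $a_1a_2\le\alpha\beta L^2/25$, part (c) follows. □

The remaining restriction comes from a nonquadratic example.

**Lemma IV.2.** *If $\kappa_x,\kappa_y\ge5$ and $R(\alpha,\beta)>0$, then $\sqrt{\alpha\beta}\,L<4000(a_1+a_2)$.*

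*Proof.* For $0<\ell\le L/125$ and $|\eta|\le1$, define
$$f(x,y)=\frac{3\mu_x}2|x|^2-\frac{3\mu_y}2|y|^2+\ell\operatorname{Re}\big(\bar xye^{i\eta\vartheta}\big),\qquad\vartheta=\frac{|y|^2-1}{\Lambda^2},\tag{17}$$
where $\Lambda=(1+|x|^2+|y|^2)^{1/2}$. We show that $f\in\mathcal F$, and then choose $\ell,\eta$ to produce a periodic solution.

*Smoothness.* Let primes denote derivatives along a unit direction in $\mathbb R^4$. Differentiating $\Lambda^2\vartheta=|y|^2-1$ and using $|\vartheta|\le1$ gives $|\vartheta'|\le4/\Lambda$ and $|\vartheta''|\le20/\Lambda^2$. The product $\bar xy$ and its first two derivatives are bounded by $\Lambda^2/2$, $\Lambda$ and $1$, respectively. Hence
$$\big|(\bar xye^{i\eta\vartheta})''\big|\le1+8+\tfrac12(16+20)=27.$$
Thus $\|\nabla^2f\|\le3L/5+27\ell<L$, which gives Assumption II.1.

*PŁ conditions.* Fix $x$. The map $\Gamma(y)=ye^{i\eta\vartheta}$ rotates each circle about the origin, so it is a norm-preserving bijection. We have
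$$f=\tfrac{3\mu_x}2|x|^2+H(\Gamma(y)),\qquad H(y')=\ell\operatorname{Re}(\bar xy')-\tfrac{3\mu_y}2|y'|^2,$$
and $|\nabla H|^2=6\mu_y(\max H-H)$.

At the origin, $D\Gamma$ is a rotation. Elsewhere, in orthonormal polar frames, it is the shear $\left(\begin{smallmatrix}1&0\\ s&1\end{smallmatrix}\right)$ with
$$|s|=|\eta|\,|y|\,\frac{\partial\vartheta}{\partial|y|}\le\frac{2|y|^2(2+|x|^2)}{\Lambda^4}\le\frac{4|y|^2(1+|x|^2)}{\Lambda^4}\le1.$$
This matrix has determinant one and squared norm at most three. Its smallest singular value is therefore at least $1/\sqrt3$. So the maximum over $y$ is attained, and $|\nabla_yf|^2\ge2\mu_yV_2$.

For fixed $y$, the same argument applies to $x\mapsto xe^{-i\eta\vartheta}$, whose shear is at most $2|x|^2(1+|y|^2)/\Lambda^4\le1$. Hence $f\in\mathcal F$. The representation above also shows that $V_1$ is a positive multiple of $|x|^2$.

*A periodic solution.* Suppose that $\sqrt{\alpha\beta}L\ge4000(a_1+a_2)$. By symmetry, assume $\alpha\le\beta$. Set $\omega=30(a_1+a_2)$ and $\phi=\omega\tau_{22}$. Lemma IV.1(a) and (c) give
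$$\phi\le\frac{30}{4000}\beta L\tau_{22}<0.02,\qquad\omega\tau_c\le\frac{150(a_1+a_2)^2}{\alpha\beta L^2}<0.02.$$
On $|y|=1$, the phase $\vartheta$ vanishes for every $x$, and
$$\nabla_xf=3\mu_xx+\ell y,\qquad\nabla_yf=\ell x-3\mu_yy+\frac{2\eta\ell\operatorname{Im}(x\bar y)}{2+|x|^2}\,y.$$
Therefore $x(t)=\xi e^{i\omega(t+\tau_{21}-\tau_{22})}$, $y(t)=e^{i\omega t}$ solves (3) provided that
$$\big(i\omega+3a_1e^{-i\omega\tau_{11}}\big)\xi=-\alpha\ell e^{i(\phi-\omega\tau_c)},\qquad\frac{i\omega e^{i\phi}}\beta=\ell\xi-3\mu_y+\frac{2\eta\ell\operatorname{Im}\xi}{2+|\xi|^2}.\tag{18}$$

Let
$$Z=\frac{e^{i(\phi-\omega\tau_c)}}{1-3i(a_1/\omega)e^{-i\omega\tau_{11}}}.$$
Since $3a_1/\omega\le0.1$, we have $1/1.1\le|Z|\le1/0.9$ and $|\arg Z|<0.13$. In particular, $\operatorname{Re}Z>0.9$. Choose
$$\ell=\omega\sqrt{\frac{\cos\phi}{\alpha\beta\operatorname{Re}Z}},\qquad\xi=\frac{i\alpha\ell Z}\omega,\qquad\eta=\Big(1+\frac{|\xi|^2}2\Big)\Big(\frac{3a_2}{\omega\cos\phi}+\tan\arg Z-\tan\phi\Big).$$
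The choice of $\xi$ gives the first equation in (18). The choices of $\ell$ and $\eta$ give the imaginary and real parts of the second, respectively.

These parameters are admissible:
$$\ell\le\frac{32(a_1+a_2)}{\sqrt{\alpha\beta}}\le\frac L{125},\qquad|\xi|^2=\frac{\alpha|Z|^2\cos\phi}{\beta\operatorname{Re}Z}<2,\qquad|\eta|\le2(0.11+0.14+0.03)<1.$$
Since $\xi\ne0$, $V_1$ is a positive constant along this solution. This contradicts $R>0$. □

Together with Theorem III.4, the two lemmas determine the order of the optimal exponent.

**Theorem IV.3.** *There is an absolute constant $C$ such that, for all $\kappa_x,\kappa_y\ge5$ and all delay bounds with $\tau>0$,*
$$\frac1{7T}\le\sup_{\alpha,\beta>0}R(\alpha,\beta)\le\frac CT,$$
*where $T$ is given by (2). The upper bound already holds for constant delays and $m=n=2$. In particular, for a common delay $\tau$ and $\kappa_x=\kappa_y=\kappa\ge5$, the optimal exponent is $\Theta(1/(\kappa^3\tau))$.*

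**Remark IV.1.** *With equal condition numbers, the larger self-delay enters $T$ with weight of order $\kappa$, the cross-delays with weight $\kappa^2$, and only the smaller self-delay with weight $\kappa^3$. The theorem concerns constant step sizes and the worst case over histories. The proof gives $C=10^9$, which we have not tried to optimize.*

*Proof.* By symmetry, assume $\kappa_y\tau_{22}\le\kappa_x\tau_{11}$. The step sizes (8) then give
$$R\ge\alpha\mu_x=\frac1{7(\kappa_x\tau_{11}+\kappa_x\kappa_y\tau_c+\kappa_x\kappa_y^2\tau_{22})}\ge\frac1{7T}.$$

Conversely, suppose that $R(\alpha,\beta)>0$. Put $a_-=\min\{a_1,a_2\}$ and $a_+=\max\{a_1,a_2\}$, so that $\alpha\beta L^2=a_-a_+\kappa_x\kappa_y$. Lemma IV.1(a) gives
$$a_-(\kappa_x\tau_{11}+\kappa_y\tau_{22})\le\pi,\qquad a_+\min\{\kappa_x\tau_{11},\kappa_y\tau_{22}\}\le\pi/2.$$
Lemma IV.1(c) and Lemma IV.2 give, respectively,
$$a_-\kappa_x\kappa_y\tau_c\le10,\qquad a_-\kappa_x\kappa_y\le8000^2a_+.$$
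Hence $a_-T\le\pi+10+8000^2\pi/2$. By Lemma IV.1(b), $R\le2ea_-\le10^9/T$. □
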